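\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{^{\mathsf T}}

\title{\LARGE\bf On the Number of Measurements Needed for Extremum Seeking in Constrained Separable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many measurements of the total cost are needed to optimize a static network of $n$ subsystems whose local costs are unknown, unmeasured and $G$-Lipschitz. The inputs, including all probing inputs, must stay in a known compact convex set of dimension $d$ and $\ell_1$-diameter $R$. Under independent sub-Gaussian noise of level $\sigma\ge0$, a randomized scheme finds a global $\varepsilon$-minimizer with probability $9/10$ from $(nGR/\varepsilon)(1+d\sigma^2/\varepsilon^2)$ measurements, up to logarithmic factors. The costs need not be convex. For $\varepsilon$ below a fixed fraction of $GR$, a lower bound shows that this count is optimal, up to logarithmic factors, on the box, on the simplex and on a family of flow networks. If the total cost is convex and measured exactly, then $n^{6/5}$ measurements suffice for a randomized scheme and $n^{5/4}$ for a deterministic one, times a polylogarithm of $nGR/\varepsilon$. The bounds count measurements and place no limit on computation.
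\end{abstract}

\section{Introduction}

Extremum seeking optimizes a plant from measurements of its cost, without a model. The classical scheme demodulates the response to a small periodic dither \cite{KW}, and sampled-data schemes allow global search \cite{Khong}. In a network, distributed schemes give each subsystem a sensor for its own cost \cite{Guay}. Krishnamoorthy \cite{DK} considers the case where the cost is a sum of local terms and only the sum is measured. He gives each input its own frequency, recovers all partial derivatives from one window of data by a Fourier transform, and asks how long the window must be. That analysis covers unconstrained inputs and costs with a single minimizer.

Behind the choice of window lies a question that does not depend on the scheme: how many measurements of the sum does it take to optimize $n$ subsystems? If the inputs can be moved one at a time, each local cost can be tabulated, and the count is linear in $n$. In process networks they cannot. Split ratios sum to one, flows balance at every junction, and capacities are shared. A feasible move may change many inputs at once, so that no local cost can be isolated.

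The available results do not settle this case. For additive costs with noise, minimax rates are known on the cube \cite{CP}, and for smooth strongly convex costs when probing may leave the feasible set \cite{AT}. Feasible probing of smooth strongly convex costs is studied in \cite{ACG}. Sums of low-dimensional convex terms can be minimized with a nearly linear number of queries when each term has its own subgradient oracle \cite{Dong}. With exact values of the total cost alone, general convex methods use about $d^2$ measurements in dimension $d$ \cite{Protasov,LSV}. Kerger \cite{Kerger} showed that deterministic methods need nearly this many on unstructured convex costs. One can also fit piecewise linear local costs, but regression over an arbitrary set can amplify the model error by the square root of the number of parameters \cite{Du,LSW}. For Lipschitz costs and relative accuracy $\varepsilon$, this route gives about $n^2/\varepsilon^2$ measurements.

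The scheme in this paper rests on two ideas. The first is to multiply the whole input displacement by one random gain. This keeps the input feasible, and on average it makes every local cost nearly band-limited in the logarithm of its displacement. The model error thereby becomes zero-mean noise. Since all subsystems share the gain, this noise can add up coherently, and averaging it out would cost another factor $d$. The second idea removes that factor. In any sufficiently large family of feasible displacements one can select, without measuring anything, two whose gain-induced errors nearly cancel. The larger the family, the better the cancellation.

Several ingredients have precedents. Averaging along a segment is the one-dimensional kernel of Bubeck, Eldan and Lee \cite{BEL}. The selection of pairs is related to the proof of Haussler's packing bound \cite{Haussler} and to the pinning lemma \cite{RT}. The quadrature used for convex costs is a relative-error version of known methods \cite{Rote,NP}.

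The main contribution is Theorem~\ref{thm:upper}. For Lipschitz local costs, and on every compact convex feasible set, the total cost can be identified uniformly and hence minimized globally from
\begin{equation}\label{eq:law}
\frac{nGR}{\varepsilon}\Big(1+\frac{d\sigma^2}{\varepsilon^2}\Big)
\end{equation}
measurements, up to logarithmic factors. Theorem~\ref{thm:lower} gives a matching lower bound on the box and the simplex. Thus arbitrary convex coupling does not raise the worst-case count above that of uncoupled subsystems, apart from logarithms. For a convex total cost and exact measurements, Theorem~\ref{thm:convex} gives counts that are subquadratic in $n$ and polylogarithmic in the accuracy. These last counts are not claimed to be optimal.

\section{Extremum seeking using a common random gain}

Consider the problem
\[
\min_{u\in\U}\;J(u)=\sum_{i=1}^n\xi_i(u_i),
\]
with optimal value $J^*$. A point $u\in\U$ is an \emph{$\varepsilon$-minimizer} if $J(u)\le J^*+\varepsilon$.

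\begin{assume}\label{as:set}
The set $\U\subset\mathbb R^n$ is known, compact and convex. Its affine hull has dimension $d\ge1$, and its $\ell_1$-diameter is at most $R$. Each unknown $\xi_i:\mathbb R\to\mathbb R$ is $G$-Lipschitz, with $G$ known.
\end{assume}

\begin{assume}\label{as:meas}
A measurement at $u\in\U$ returns $J(u)+w$. The errors $w$ are independent of each other and of the scheme's randomization, and $\E e^{tw}\le e^{\sigma^2t^2/2}$ for all $t$, with $\sigma\ge0$ known. Nothing else can be measured.
\end{assume}

\begin{remark}
Unequal Lipschitz constants are handled by rescaling the inputs. A cost $\sum_i\xi_i(a_i\T v)$ with known $a_i$, over a compact convex set of decisions $v$, is covered by taking $u_i=a_i\T v$.
\end{remark}

In the constructions and in the proofs of the upper bounds we scale so that $G=R=1$, and put
\[
Q=3n/\varepsilon,\qquad L=\log Q,\qquad k=\lceil 10L\rceil .
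\]
There we assume that $\varepsilon$ is below a small absolute constant, which affects only constant factors. The letters $c$ and $C$ denote positive absolute constants.

Fix an operating point $x\in\U$. For a displacement $y\in\U-x$, write
\[
J_x(y)=J(x+y)-J(x)=\sum_i g_i(y_i),\qquad g_i(t)=\xi_i(x_i+t)-\xi_i(x_i).
\]
Let $\Y\subset\U-x$ be a maximal $\varepsilon$-separated set in $\ell_1$ that contains $0$. It is an $\varepsilon$-net, and comparing volumes gives $|\Y|\le(3/\varepsilon)^d\le Q^d$.

For a width $\delta\in[\varepsilon,1]$, define the random gain and the averaged cost by
\begin{equation}\label{eq:gain}
s=e^{-\delta\tau},\qquad F(y)=\E J_x(sy),
\end{equation}
where $\tau$ is the mean of $k$ independent uniform variables on $[0,1]$. Since $1-\delta\le s\le1$, the input $x+sy$ is feasible and $|F(y)-J_x(y)|\le\delta$.

\begin{lemma}[Spectrum of the averaged cost]\label{lem:fourier}
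There is a known map $\phi:[-1,1]^n\to\mathbb R^m$, with $m\le CnL^2/\delta$, $\phi(0)=0$ and $\|\phi(y)\|\le\sqrt m$, with the following property. For every cost satisfying Assumption~\ref{as:set} there is $\theta$ with $\|\theta\|\le2\sqrt m$ such that
\[
|F(y)-\theta\T\phi(y)|\le Q^{-8}\qquad\text{for all }y\in\U-x .
\]
\end{lemma}

\begin{proof}
Fix $i$ and a sign. Let $h(v)=g_i(\pm e^{-v})$ on $[0,k+1)$, extended with period $k+1$, so that $|h|\le1$. For $t=\pm e^{-v}$ with $v\in[0,k]$ we have $\E g_i(st)=\E h(v+\delta\tau)$. The right side is a continuous periodic function of $v$. Its Fourier coefficient at $\omega_l=2\pi l/(k+1)$ is that of $h$ times $\E e^{\mathrm j\omega_l\delta\tau}$. With $N=\lceil k(k+1)/\delta\rceil$,
\[
|\E e^{\mathrm j\omega_l\delta\tau}|=\Big|\frac{\sin(\omega_l\delta/2k)}{\omega_l\delta/2k}\Big|^k\le\Big(\frac{N}{\pi|l|}\Big)^k .
\]
The terms with $|l|>N$ therefore sum to at most $2N\pi^{-k}$ in absolute value. For $|t|<e^{-k}$ we have $|\E g_i(st)|\le e^{-k}$.

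For each $i$ and each sign, let $\phi$ contain the functions $1$, $\cos(\omega_l\log|y_i|)$ and $\sin(\omega_l\log|y_i|)$, $1\le l\le N$, each multiplied by the indicator of $\pm y_i\ge e^{-k}$. Then $m=2n(2N+1)\le Q^2$, every coefficient is at most $2$ in absolute value, and the total error is at most $me^{-k}\le Q^{-8}$.
\end{proof}

We next describe how two displacements are paired. Round the entries of $y$ toward zero to multiples of $Q^{-2}$, and call the result $\bar y$. Let $P_y$ be the distribution that gives the symbol $(i,\bar y_i)$ probability $|\bar y_i|$, and gives a blank symbol the remaining probability. There are at most $2nQ^2+1\le Q^3$ symbols.

Given an integer $r\ge1$ and a set $A\subset\Y$ with $|A|\ge2Q^{3r}$, draw $Y$ uniformly from $A$. Draw a word $Z$ of $r$ independent symbols from $P_Y$. Then draw $Y'$ from the conditional law of $Y$ given $Z$. An \emph{$r$-pair from $A$} is a draw of $(Y,Y')$ conditioned on $Y\ne Y'$. It requires no knowledge of $J$.

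Algorithm~\ref{alg:main} combines the gain with these pairs. We write $\|a\|_{V}=(a\T Va)^{1/2}$ and
\[
D_V(y,y')=\|\phi(y)-\phi(y')\|_{V^{-1}},\qquad \lambda=\varepsilon^2/(4m).
\]
None of its inputs depends on a measured value.

\begin{algorithm}[t]
\caption{Global extremum seeking with paired probes (width $\delta=\varepsilon$)}\label{alg:main}
\begin{algorithmic}[1]
\State $V\gets\lambda I$
\For{$t=1,2,\dots$}
\If{some $y,y'\in\Y$ have $D_V(y,y')>1$}
\State $(y_t,y_t')\gets(y,y')$ and $r_t\gets1$
\ElsIf{some $r\ge1$ and $A\subset\Y$ have $|A|\ge2Q^{3r}$ and pairwise $D_V>r^{-1/2}$}
\State $(y_t,y_t')\gets$ an $r$-pair from $A$, and $r_t\gets r$
\Else
\State leave the loop
\EndIf
\State $v_t\gets\sqrt{r_t}\,(\phi(y_t)-\phi(y_t'))$ and $V\gets V+v_tv_t\T$
\EndFor
\For{each stored pair $t$}
\State draw an independent gain $s_t$ from \eqref{eq:gain}
\State measure at $x+s_ty_t$ and at $x+s_ty_t'$, each $\max\{1,\lceil r_t\sigma^2/\varepsilon^2\rceil\}$ times
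\State $o_t\gets\sqrt{r_t}\times$ (difference of the two sample means)
\EndFor
\State $\hat\theta\gets V^{-1}\sum_tv_to_t$
\State \Return $x+\arg\min_{y\in\Y}\hat\theta\T\phi(y)$
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}

We first record two standard facts about least squares.

\begin{lemma}\label{lem:ls}
Let $V_0=\lambda I$ and $V_t=V_{t-1}+v_tv_t\T$ for $t\le T$, where $\|v_t\|^2\le4dm$ and $\|v_t\|_{V_{t-1}^{-1}}\ge1$. Write $V=V_T$.
\begin{enumerate}
\item[(i)] Both $T$ and $\log\det(V/\lambda)$ are at most $M:=\lceil CmL\rceil\le Q^3$.
\item[(ii)] If $o_t=v_t\T\theta+b_t+\zeta_t$ and $\hat\theta=V^{-1}\sum_tv_to_t$, then
\[
\Big\|\hat\theta-\theta-V^{-1}\sum_tv_t\zeta_t\Big\|_V\le\sqrt\lambda\,\|\theta\|+\Big(\sum_tb_t^2\Big)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Each update at least doubles the determinant. Bounding the determinant by the trace gives $2^T\le\det(V/\lambda)\le(1+4dT/\lambda)^m$. Since $dm/\lambda$ is polynomial in $Q$, (i) follows. The vector in (ii) equals $V^{-1}(\sum_tv_tb_t-\lambda\theta)$. The bound follows from $\sum_tv_tv_t\T\preceq V$ and $\lambda I\preceq V$.
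\end{proof}

Algorithm~\ref{alg:main} amplifies each measured difference by $\sqrt r$. The next lemma shows that the amplified error caused by the gain remains of order $\varepsilon$, however large $r$ is. Define
\[
W(y,y',s)=\frac{\sqrt r}{\varepsilon}\Big[\big(J_x(sy)-F(y)\big)-\big(J_x(sy')-F(y')\big)\Big].
\]

\begin{lemma}[Cancellation within a pair]\label{lem:pair}
Let $\delta=\varepsilon$, and let $A\subset\Y$ have $|A|\ge2Q^{3r}$. Then the $r$-pair $(Y,Y')$ from $A$ is well defined. For every fixed cost satisfying Assumption~\ref{as:set} and an independent gain $s$,
\[
\E\exp\big(W(Y,Y',s)^2/32\big)\le4 .
\]
\end{lemma}

\begin{proof}
Before conditioning, $\Pb(Y=y,Z=z)\le1/|A|$. There are at most $Q^{3r}$ words, so
\begin{equation}\label{eq:collision}
\Pb(Y=Y')=\sum_z\sum_y\Pb(Y=y,Z=z)\,\Pb(Y=y\mid Z=z)\le\frac{Q^{3r}}{|A|}\le\frac12 .
\end{equation}
Also $r\le d$, because $|A|\le Q^d$.

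Fix $s$, and put $e_i(t)=g_i(st)-\E g_i(s't)$, where $s'$ is another gain. The function $e_i$ is $2$-Lipschitz, and $|e_i(t)|\le\varepsilon|t|$. Define a function on symbols by $\rho(i,t)=e_i(t)/(\varepsilon|t|)$ and $\rho(\text{blank})=0$. Then $|\rho|\le1$. Writing $P_y\rho$ for its mean under $P_y$, we have
\begin{equation}\label{eq:round}
\big|J_x(sy)-F(y)-\varepsilon P_y\rho\big|=\Big|\sum_i\big(e_i(y_i)-e_i(\bar y_i)\big)\Big|\le2nQ^{-2}\le\frac{\varepsilon}{2\sqrt r}.
\end{equation}
Let $\bar\rho(Z)$ be the average of $\rho$ over the word $Z$, and set
\[
X=\sqrt r\,\big(P_Y\rho-\bar\rho(Z)\big),\qquad X'=\sqrt r\,\big(P_{Y'}\rho-\bar\rho(Z)\big).
\]
Hoeffding's lemma, applied given $Y$, shows that $\E e^{tX}\le e^{t^2/2}$ for all $t$. Hence $\E e^{X^2/4}\le\sqrt2$. The pairs $(Y',Z)$ and $(Y,Z)$ have the same law, so $X'$ obeys the same bound. By convexity, $\E e^{(X-X')^2/16}\le\sqrt2$. By \eqref{eq:collision}, conditioning on $Y\ne Y'$ at most doubles this expectation.

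Finally, \eqref{eq:round} gives $|W-(X-X')|\le1$, so $W^2\le2(X-X')^2+2$. The required expectation is at most $2\sqrt2\,e^{1/16}<4$ for each $s$.
\end{proof}

\begin{theorem}[Sufficient number of measurements]\label{thm:upper}
Let Assumptions~\ref{as:set} and \ref{as:meas} hold, and let $0<\varepsilon\le GR$. Algorithm~\ref{alg:main}, run with a suitably reduced tolerance, uses at most
\[
C\,\frac{nGR}{\varepsilon}\Big(1+\frac{d\sigma^2}{\varepsilon^2}\Big)\log^9\frac{3nGR}{\varepsilon}
\]
measurements, all at points of $\U$. With probability at least $9/10$, it determines $J(u)-J(x)$ to within $\varepsilon$ simultaneously for all $u\in\U$, and it returns an $\varepsilon$-minimizer.
\end{theorem}

\begin{proof}
We analyze the run with tolerance $\varepsilon$ and adjust the tolerance at the end.

\emph{The design.} Every stored pair has $r_t\le d$ and $\|v_t\|_{V_{t-1}^{-1}}>1$. By Lemma~\ref{lem:ls}, at most $M\le CnL^3/\varepsilon$ pairs are stored. They require at most $2M(1+d\sigma^2/\varepsilon^2)$ measurements.

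When the first loop ends, $\Y$ has $D_V$-diameter at most $1$. For each $r\ge1$, a maximal subset with pairwise distances above $r^{-1/2}$ has fewer than $2Q^{3r}$ points, and it covers $\Y$ at that radius. Taking $r=\lceil a^{-2}\rceil$, the covering numbers of $(\Y,D_V)$ satisfy
\begin{equation}\label{eq:cover}
\log\mathcal N(a)\le L\min\{7a^{-2},d\},\qquad0<a\le1 .
\end{equation}

\emph{The errors.} By Lemma~\ref{lem:fourier}, $o_t=v_t\T\theta+b_t+\zeta_t$, where $|b_t|\le2\sqrt d\,Q^{-8}$ and
\[
\zeta_t=\varepsilon W(y_t,y_t',s_t)+w_t .
\]
Here $w_t$ is the averaged and amplified measurement error. It is sub-Gaussian with variance parameter at most $2\varepsilon^2$.

Let $\Psi_t=\E_s\exp(W(y_t,y_t',s)^2/32)$. Given the earlier pairs, $\Psi_t$ has mean at most $4$. This follows from Lemma~\ref{lem:pair} for an $r$-pair, and from $|W|\le2$ for a pair chosen by the first test. By Markov's inequality, with probability at least $19/20$ every stored pair has $\Psi_t\le80M$.

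Condition on a design with this property. Jensen's inequality gives $\E_s\exp(W^2/(32p))\le2$ for each pair, where $p=\log_2(80M)\le CL$. Also $\E_sW=0$ by the definition of $F$. The gains and measurement errors are independent of the design. Therefore the $\zeta_t$ are independent, centered and sub-Gaussian with variance parameter at most $C\varepsilon^2L$.

\emph{The uniform bound.} Put $S(y)=\phi(y)\T V^{-1}\sum_tv_t\zeta_t$. Then $S(0)=0$, and $S(y)-S(y')$ is sub-Gaussian with variance parameter at most $\kappa^2D_V(y,y')^2$, where $\kappa=C\varepsilon\sqrt L$. For such a process, Dudley's inequality \cite[Section~8.1]{Versh} bounds $\E\max|S|$ by $C\kappa\int_0^1\sqrt{\log\mathcal N(a)}\,da$. By \eqref{eq:cover},
\[
\E\max_{y\in\Y}|S(y)|\le C\kappa\sqrt L\,(1+\log d)\le C\varepsilon L^2 .
\]
By Lemma~\ref{lem:ls}(ii) and $\|\phi(y)\|_{V^{-1}}=D_V(y,0)\le1$,
\[
|(\hat\theta-\theta)\T\phi(y)-S(y)|\le\varepsilon+2\sqrt{dM}\,Q^{-8}\le2\varepsilon .
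\]
Apply Markov's inequality again, and use Lemma~\ref{lem:fourier} and $|F-J_x|\le\varepsilon$. With overall probability at least $9/10$,
\[
\max_{y\in\Y}|\hat\theta\T\phi(y)-J_x(y)|\le C\varepsilon L^2 .
\]
Passing to the nearest point of $\Y$ extends this estimate to all of $\U-x$. In particular, the returned point is a $C\varepsilon L^2$-minimizer. Replacing $\varepsilon$ by $\varepsilon/(C_1L^2)$, with $C_1$ large, proves the theorem.
\end{proof}

An exact measurement is a real number, and it could carry information about many subsystems at once. The lower bound must therefore do more than count bits. It hides each optimum behind small random features of the local costs.

\begin{theorem}[Necessary number of measurements]\label{thm:lower}
Suppose that the projection of $\U$ on some $p$ coordinates contains a cube of side $\ell$, and that $a:=Gp\ell/\varepsilon\ge320$. Let the errors be Gaussian with variance $\sigma^2\ge0$. Consider any scheme, possibly adaptive and randomized, that takes at most $T$ measurements. If it returns an $\varepsilon$-minimizer with probability at least $9/10$ for every cost satisfying Assumption~\ref{as:set}, then
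\[
T\ge c\,a\Big(\frac{p}{\log(pa)}+\frac{p^2\sigma^2}{\varepsilon^2}\Big).
\]
\end{theorem}

\begin{proof}
Let $K=\lfloor a/80\rfloor\ge4$ and $h=G\ell/(4K)$, so that $20\varepsilon/p\le h\le40\varepsilon/p$. Divide each of the $p$ sides of the cube into $K$ equal cells. Let $\chi_{ij}$ be the symmetric tent of height one on cell $j$ of coordinate $i$. Set
\[
\xi_i=-h\sum_{j=1}^K\big(\beta_{ij}+\mathbf 1\{j=j_i\}\big)\chi_{ij},
\]
and let the other local costs vanish. The $\beta_{ij}$ are centered Gaussians with variance $\nu=1/(3200\log(200pK))$. The index $j_i$ is $0$ with probability $1/2$, and otherwise uniform on $\{1,\dots,K\}$. All these variables are independent. With probability at least $0.99$, all $|\beta_{ij}|\le1/40$, and then every $\xi_i$ is $G$-Lipschitz.

Let $N_1$ count the coordinates with $j_i\ne0$. Let $N_2\le N_1$ count those where the returned point $\hat u$ lies in cell $j_i$. On the event above,
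\[
J(\hat u)-J^*\ge h\,(N_1-N_2-p/20).
\]
Thus $N_1-N_2\le p/10$ with probability at least $0.89$. Since $\E N_1=p/2$, we obtain $\E N_2\ge0.29p$.

Let $\Pb_{ij}$ be the joint law of the scheme's random seed and its measurements, given $j_i=j$. Let $\bar\kappa$ be the average of $\mathrm{KL}(\Pb_{i0}\|\Pb_{ij})$ over $i\le p$ and $1\le j\le K$. Pinsker's and Jensen's inequalities give
\[
0.29\le\frac{\E N_2}{p}\le\frac1{2K}+\frac12\sqrt{\bar\kappa/2}.
\]
Hence $\bar\kappa\ge1/5$. We now bound $\bar\kappa$ in two ways. Both use that revealing more variables can only increase the divergence.

First, for $\sigma>0$, reveal $\beta$ and the indices other than $j_i$. A measurement at $u$ then contributes $h^2\chi_{ij}(u_i)^2/(2\sigma^2)$ to the divergence. Since $\sum_j\chi_{ij}^2\le1$, we get $\bar\kappa\le Th^2/(2\sigma^2K)$.

Second, reveal the measurement errors and the other indices. Each measurement is then an exact linear functional of the coefficient vector. This vector is Gaussian with covariance $\nu I$, and its means under the two hypotheses differ by a unit coordinate vector $\mathbf e_{ij}$. Orthonormalize the measured functionals in the order in which they are chosen. Given the past, each new one is Gaussian with variance $\nu$. The chain rule therefore bounds the divergence by $\E_{i0}\|\Pi\mathbf e_{ij}\|^2/(2\nu)$, where $\Pi$ projects on their span. Since $\Pb(j_i=0)=1/2$, this is at most $\E\|\Pi\mathbf e_{ij}\|^2/\nu$. As $\Pi$ has rank at most $T$, we get $\bar\kappa\le T/(\nu pK)$.

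Together, these give $T\ge\max\{2\sigma^2K/(5h^2),\ \nu pK/5\}$, which proves the claim.
\end{proof}

For the box $[0,1]^n$, take $p=R=n$ and $\ell=1$. For the probability simplex, take $p=n-1$, $\ell=1/p$ and $R=2$. In both cases Theorem~\ref{thm:lower} matches \eqref{eq:law} up to a logarithm, jointly in $n$, $\varepsilon$ and $\sigma$.

We now turn to a convex total cost and exact measurements. Here a wide gain, $\delta=1$, still gives progress, and the operating point can be moved repeatedly. Each value of $F$ is computed by a quadrature along the corresponding ray. The next lemma, proved in Appendix~\ref{app:quad}, controls its error relative to the value being computed.

\begin{lemma}[Quadrature along a ray]\label{lem:quad}
Let $\psi:[0,1]\to[1,\infty)$ be convex and $Q$-Lipschitz, with $\psi(0)=3$. Let $s$ have a known density on $[0,1]$, and let $1\le q\le Q$ be an integer. From at most $CqL^2$ values of $\psi$ one can compute:
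\begin{enumerate}
\item[(i)] deterministically, a number $\omega$ with $1\le\omega\le\frac32\E\psi(s)$;
\item[(ii)] deterministically, an estimate of $\E\psi(s)$ with error at most $CL\omega q^{-2}$;
\item[(iii)] an unbiased estimate of $\E\psi(s)$ whose error is sub-Gaussian with variance parameter at most $CL\omega^2q^{-5}$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Convex total cost]\label{thm:convex}
Let Assumptions~\ref{as:set} and \ref{as:meas} hold with $\sigma=0$. Let $J$ be convex on $\U$, and let $0<\varepsilon\le GR$. A deterministic scheme finds an $\varepsilon$-minimizer from at most
\[
Cn^{5/4}\log^8(3nGR/\varepsilon)
\]
measurements in $\U$. A randomized scheme does so, with probability at least $9/10$, from at most $Cn^{6/5}\log^8(3nGR/\varepsilon)$ measurements in $\U$.
\end{theorem}

\begin{proof}
Take $\delta=1$. Then $m\le CnL^2$, $M\le CnL^3$, and $\bar s:=\E s\ge e^{-1/2}>0.6$. By convexity,
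\begin{equation}\label{eq:sandwich}
J_x(\bar sy)\le F(y)\le\bar sJ_x(y).
\end{equation}
We maintain $x$ and $\Delta$ with $J(x)-J^*\le2\Delta$, starting from $\Delta=1/2$. A \emph{round} either lowers $J(x)$ by at least $\Delta/4$, or certifies $J(x)-J^*<\Delta$, after which $\Delta$ is halved. We stop when $\Delta<200\varepsilon$. There are at most nine rounds for each $\Delta$, hence at most $CL$ in all. The final point is a $400\varepsilon$-minimizer, which suffices after rescaling $\varepsilon$.

\emph{One round.} Put $f=F/\Delta$. Start with $V=\lambda I$ and $\hat\theta=0$, and repeat the following steps.
\begin{enumerate}
\item Find $y\in\Y$ minimizing $B(y)=\hat\theta\T\phi(y)-\frac1{50}\|\phi(y)\|_{V^{-1}}$. If $B(y)>-1/2$, issue the certificate and end the round.
\item Measure $J_x(\bar sy)$. If it is at most $-\Delta/4$, move to $x+\bar sy$ and end the round.
\item Apply Lemma~\ref{lem:quad} to $\psi(t)=3+J_x(ty)/\Delta$. This gives $\omega$ and an estimate $\hat f$ of $f(y)$. Add the regressor $v=\phi(y)/\omega$ and the response $o=\hat f/\omega$ to the data. Update $V$ and $\hat\theta$ as in Lemma~\ref{lem:ls}.
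\end{enumerate}
Suppose that, at the start of these steps,
\begin{equation}\label{eq:conf}
\|\hat\theta-\theta/\Delta\|_V\le1/50 .
\end{equation}
Since $Q^{-8}/\Delta\le1/200$, every $y\in\Y$ then satisfies
\begin{equation}\label{eq:lcb}
f(y)-\tfrac1{200}-\tfrac1{25}\|\phi(y)\|_{V^{-1}}\le B(y)\le f(y)+\tfrac1{200}.
\end{equation}
If $J(x)-J^*\ge\Delta$, then \eqref{eq:sandwich} and the net property give $y\in\Y$ with $f(y)\le-0.595$, and so $B(y)<-1/2$. Any certificate is therefore correct.

If step 3 is reached, then $f(y)>-1/4$ by \eqref{eq:sandwich}. Using $B(y)\le-1/2$ in \eqref{eq:lcb},
\[
\|\phi(y)\|_{V^{-1}}\ge25\,(f(y)+0.495)\ge\tfrac32\,(f(y)+3)\ge\omega .
\]
Thus $\|v\|_{V^{-1}}\ge1$. By Lemma~\ref{lem:ls}, a round has at most $M$ updates as long as \eqref{eq:conf} holds. We abort if this number would be exceeded.

\emph{Verification of \eqref{eq:conf}.} In Lemma~\ref{lem:ls}(ii), regularization contributes at most $\varepsilon/\Delta\le1/200$. The truncation in Lemma~\ref{lem:fourier} contributes at most $\sqrt M\,Q^{-8}/\Delta\le1/200$. It remains to make the quadrature contribute at most $1/100$.

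With the deterministic estimate, its contribution is at most $CLq^{-2}\sqrt M$. So $q=\lceil C(nL^5)^{1/4}\rceil$ suffices.

With the randomized estimate, the regressors are predictable, and the errors $\zeta_t$ are conditionally centered and sub-Gaussian with variance parameter $\nu^2=CLq^{-5}$. In this setting, \cite[Theorem~1]{APS} states that, with probability at least $1-1/Q$, at all times
\[
\Big\|\sum_tv_t\zeta_t\Big\|_{V^{-1}}^2\le\nu^2\big(2L+\log\det(V/\lambda)\big).
\]
The right side is at most $CL^2mq^{-5}$, so $q=\lceil C(nL^4)^{1/5}\rceil$ suffices. The failure probability over all rounds is at most $CL/Q\le1/10$.

In both cases \eqref{eq:conf} follows by induction over the updates. The total number of measurements is at most $CL\cdot M\cdot qL^2\le CnqL^6$, which gives the two bounds.
\end{proof}

In summary, Theorems~\ref{thm:upper} and \ref{thm:lower} determine the worst-case number of measurements for Lipschitz networks up to logarithms, when $d$ is proportional to $n$. Noise below the level $\varepsilon/\sqrt d$ does not change this number. For convex costs and exact measurements, Theorem~\ref{thm:convex} replaces the factor $GR/\varepsilon$ by a small power of $n$.

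\section{Case Example: Flow distribution networks}

Consider a unit flow sent from a source to a sink through an acyclic network of $n$ pipes. Each pipe has an unknown $G$-Lipschitz cost that depends on its own flow, and only the total cost is metered. The feasible set is given by the mass balances, the capacities and any other known closed convex constraints. If every path has at most $D$ pipes, then every feasible flow has $\|u\|_1\le D$, so we may take $R=2D$. By Theorem~\ref{thm:upper}, a globally $\varepsilon$-optimal flow can be found from
\[
\frac{nGD}{\varepsilon}\Big(1+\frac{n\sigma^2}{\varepsilon^2}\Big)
\]
readings, up to logarithms, whatever the topology. Every probe satisfies all the constraints.

This count is attained by $D$ stages in series, each with $b\ge2$ parallel pipes. Keeping $b-1$ flows per stage gives a projection that contains a cube with $p=D(b-1)\ge n/2$ and $p\ell=D$. Theorem~\ref{thm:lower} then gives the same count, up to a logarithm, for $\varepsilon\le GD/320$. The parallel heat exchanger network of \cite{DK} has the feasible set of the case $D=1$.

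\section{Conclusion}

This paper showed that a static separable network with Lipschitz local costs can be optimized globally, under arbitrary known convex constraints, from the number of total-cost measurements given in \eqref{eq:law}, up to logarithms. Theorem~\ref{thm:lower} showed that this is optimal on the box, the simplex and series-parallel flow networks of the kind above. For convex costs and exact measurements, Theorem~\ref{thm:convex} gave the exponents $6/5$ and $5/4$ with polylogarithmic dependence on the accuracy. Whether these exponents can be lowered to one remains open. The schemes search exponentially large sets, and no computationally efficient implementation is claimed.

\begin{thebibliography}{99}\small
\bibitem{KW} M. Krsti\'c and H.-H. Wang, ``Stability of extremum seeking feedback for general nonlinear dynamic systems,'' \emph{Automatica}, vol. 36, 2000.
\bibitem{Khong} S. Z. Khong, D. Ne\v si\'c, Y. Tan, and C. Manzie, ``Unified frameworks for sampled-data extremum seeking control: Global optimisation and multi-unit systems,'' \emph{Automatica}, vol. 49, 2013.
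\bibitem{Guay} M. Guay, I. Vandermeulen, S. Dougherty, and P. J. McLellan, ``Distributed extremum-seeking control over networks of dynamically coupled unstable dynamic agents,'' \emph{Automatica}, vol. 93, 2018.
\bibitem{DK} D. Krishnamoorthy, ``On the design and analysis of multivariable extremum seeking control using fast Fourier transform,'' arXiv:2104.14365, 2021.
\bibitem{CP} T. T. Cai and H. Pu, ``Stochastic continuum-armed bandits with additive models: Minimax regrets and adaptive algorithm,'' \emph{Ann. Statist.}, vol. 50, 2022.
\bibitem{AT} A. Akhavan and A. B. Tsybakov, ``Gradient-free stochastic optimization for additive models,'' arXiv:2503.02131, 2025.
\bibitem{ACG} J. Achddou, O. Capp\'e, and A. Garivier, ``Stochastic direct search methods for blind resource allocation,'' arXiv:2210.05222, 2022.
\bibitem{Dong} S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, ``Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity,'' in \emph{NeurIPS}, 2022.
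\bibitem{Protasov} V. Yu. Protasov, ``Algorithms for approximate calculation of the minimum of a convex function from its values,'' \emph{Math. Notes}, vol. 59, 1996.
\bibitem{LSV} Y. T. Lee, A. Sidford, and S. S. Vempala, ``Efficient convex optimization with membership oracles,'' in \emph{COLT}, 2018.
\bibitem{Kerger} P. Kerger, ``Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values,'' arXiv:2607.13335, 2026.
\bibitem{Du} S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang, ``Is a good representation sufficient for sample efficient reinforcement learning?'' in \emph{ICLR}, 2020.
\bibitem{LSW} T. Lattimore, C. Szepesv\'ari, and G. Weisz, ``Learning with good feature representations in bandits and in RL with a generative model,'' in \emph{ICML}, 2020.
\bibitem{BEL} S. Bubeck, R. Eldan, and Y. T. Lee, ``Kernel-based methods for bandit convex optimization,'' \emph{J. ACM}, vol. 68, 2021.
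\bibitem{Haussler} D. Haussler, ``Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension,'' \emph{J. Combin. Theory Ser. A}, vol. 69, 1995.
\bibitem{RT} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{SODA}, 2012.
\bibitem{Rote} G. Rote, ``The convergence rate of the sandwich algorithm for approximating convex functions,'' \emph{Computing}, vol. 48, 1992.
\bibitem{NP} E. Novak and K. Petras, ``Optimal stochastic quadrature formulas for convex functions,'' \emph{BIT}, vol. 34, 1994.
\bibitem{Versh} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{NeurIPS}, 2011.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:quad}}\label{app:quad}

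\emph{The scale.} Let $K=\lceil\log_2(Q+3)\rceil+1\le CL$. Choose $0=b_0<b_1<\dots<b_K=1$ with $\Pb(s>b_j)=2^{-j}$ for $j<K$. Put
\[
I_j=[b_{j-1},b_j],\qquad\mu_j=\Pb(s\in I_j),\qquad H_j=\max\{3,\psi(b_j)\},\qquad\omega=\max_j\mu_jH_j .
\]
By convexity, $1\le\psi\le H_j$ on $I_j$. If $j<K$ and $\psi(b_j)>3$, then $\psi\ge\psi(b_j)$ to the right of $b_j$. That region has probability $\mu_j$, so $\mu_jH_j\le\E\psi(s)$. If $j<K$ and $H_j=3$, then $\mu_jH_j\le3/2$. Also $\mu_KH_K\le2^{1-K}(Q+3)\le1$. Since $\E\psi(s)\ge1$ and $\mu_1H_1\ge3/2$, (i) follows.

\emph{The interpolant.} Call the excess of the chord over $\psi$ at the midpoint of a cell its \emph{defect}. Starting from $I_j$, bisect every cell whose defect exceeds $H_j/q^2$. A cell of length $\ell$ has defect at most $Q\ell/2$, so there are at most $CL$ levels.

Consider the level with cell length $\ell$, and set aside the $q$ cells nearest each end of $I_j$. On the remaining cells, convexity bounds the slope of $\psi$ by $H_j/(q\ell)$ in absolute value. A defect is at most $\ell/4$ times the increase of the slope across the cell. The remaining defects therefore sum to at most $H_j/(2q)$, and at most $q/2$ of them exceed $H_j/q^2$. So at most $3q$ cells are bisected at each level, and all the intervals together need at most $CqL^2$ values.

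Let $\bar\psi$ be the resulting piecewise linear interpolant. On each cell, $\bar\psi-\psi$ is concave and vanishes at the ends, so it is at most twice the defect. Thus $0\le\bar\psi-\psi\le2H_j/q^2$ on $I_j$. The computable number $\E\bar\psi(s)$ has error at most $2K\omega/q^2$, which proves (ii).

\emph{The random correction.} Split each $I_j$ into $q$ intervals of probability $\mu_j/q$. Independently in each of them, draw a point $s_{jl}$ from the conditional law of $s$. The estimate
\[
\E\bar\psi(s)+\sum_{j=1}^K\sum_{l=1}^q\frac{\mu_j}{q}\,(\psi-\bar\psi)(s_{jl})
\]
is unbiased and uses $Kq$ further values. Each of its $Kq$ independent terms ranges over an interval of length at most $2\omega/q^3$. Hoeffding's lemma gives the variance parameter $K\omega^2q^{-5}$, which proves (iii). \qed

\end{document}
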